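# Aerial Manipulator Force Exertion Without a Compliance Model: Safety and Order-Optimal Time Under Underactuated Rigid-Body Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies an underactuated multirotor, carrying a rigid-link arm or a fixed tool, that must build up a prescribed normal force on a frictionless elastic plane. The force law of the plane is monotone and Lipschitz, and otherwise unknown. The vehicle model is known up to small disturbances, the flight starts from a safe hover, and the task is statically feasible. One degenerate geometry on horizontal planes is excluded. With an undelayed force reading and unlimited torque, a single controller works on all such surfaces, however stiff. It respects a distance-alignment barrier and the joint limits, and the force converges to its target without overshoot. With bounded inputs and speeds, a stiffness bound $k$ is shown to be necessary. Given that bound, the controller is within a constant factor of the fastest safe controller on each individual surface. If the force reading has delay $\Delta$ and disturbances are allowed, the optimal worst-case time to come within a small $\varepsilon$ of the target is of order $\sqrt{k/\varepsilon}+k\Delta/\varepsilon$.

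## I. Introduction

Contact inspection requires a flying robot to press a tool against a structure with a specified force. The tool must be aligned when it touches, and the force must not exceed its target. The structure may be foam, steel, or a soft coating over a hard core, and the robot rarely knows which.

Chaikalis, Gonçalves, Evangeliou, Tzes and Khorrami [1] treated this task with a control barrier function that ties the allowed misalignment to the distance from the surface. Their controller needs no compliance model. Its guarantees hold for a kinematic model, in which velocities are commanded directly and roll and pitch are constant. In their experiments they chose a force gain proportional to the square root of the force error.

A real multirotor must tilt in order to push on a wall, and tilting moves the tool. On a stiff surface a very small tool motion causes a large change of force. Prescribing the tool position does not resolve this, since the remaining motion of the vehicle can then be unstable [2]. Two questions follow. Do the guarantees of [1] survive the flight dynamics? If so, how much time is lost by not knowing the surface?

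This article answers both in the setting described in the abstract. The main observation is that only the *normal* coordinate of the tool has to be prescribed. The barrier leaves a little freedom in the other coordinates, and any positive amount of it can be used to make the rest of the vehicle controllable. The stiffness of the surface then drops out of the stability analysis of the flight.

## II. Related Work and Contribution

Pounds and Dollar [3] showed that standard flight controllers remain stable in elastic contact over a range of stiffnesses. Passivity-based designs [4], [5] also address stability of the interaction, but passivity alone does not bound the peak force. Byun et al. [6] analyze switching between motion and force control for a linear viscoelastic surface. Recent work combines sliding-mode and admittance control on an underactuated vehicle [7], or blends motion and force control on a fully actuated one [8]. Nguyen, Ha and Lee [2] identified the internal dynamics of a quadrotor with a prescribed tool position, and their dependence on the height of the tool.

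The closest guarantees on the force itself are those of Bechlioulis, Doulgeri and Rovithakis [9], who obtain prescribed force transients for fully actuated arms on surfaces of unknown compliance. Force error bounds for floating-base manipulators are enforced by barrier functions in [10]. To the author's knowledge, no earlier result excludes overshoot for an underactuated vehicle over all monotone Lipschitz force laws, or gives matching bounds on the time this takes.

Several ingredients used below are known: center-of-mass coordinates [11], gain scheduling for slowly varying systems [12], and the singular gains of funnel control [13]. A square-root speed profile with a linear end zone is familiar from proximate time-optimal servos [14]. A limit on the product of force gain, stiffness and sampling time goes back to Whitney [15], as a stability condition for a linear loop.

Under Assumptions 1–4 below, this article contributes the following.

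- A controller for the nonlinear rigid-body dynamics, with any number of joints including none. It keeps the barrier positive and makes the force converge without overshoot. Without delay or torque limits it needs no stiffness bound (Theorem 1).
- An exact test for controllability of the linearized vehicle when the normal motion of its tool is prescribed, and a proof that the test can be met by an arbitrarily small change of posture (Lemmas 1 and 2).
- Lower bounds valid for every safe causal controller with bounded inputs and speeds. The proposed controller matches them up to constants, on every surface without delay and in the worst case with delay (Theorems 2 and 3).

Sections III and IV fix the notation and the problem. Section V builds the controller, Section VI states its guarantees, and Section VII gives two examples. Theorems are proved in Appendix A and lemmas in Appendix B.

## III. Mathematical notation

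Units are fixed once, and all quantities are treated as dimensionless. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\infty$ is the essential supremum over time, $s_+=\max\{s,0\}$, and $e_3=(0,0,1)^\top$. Rotation by $\psi$ about $e_3$ is $R_z(\psi)$.

A *posture* is a pair $\sigma=(R,q_m)\in SO(3)\times\mathbb R^j$ of airframe attitude and joint positions, with $j\ge0$. Its velocity $\omega\in\mathbb R^{3+j}$ consists of the body angular velocity and $\dot q_m$. For a function $\phi(\sigma)$, the linear map $D\phi$ is defined by $\dot\phi=D\phi\,\omega$. For nearby postures, $\sigma\ominus\sigma'$ consists of the rotation vector of $R'^\top R$ and of $q_m-q_m'$.

## IV. Problem Statement & Assumptions

The origin is the target point on the plane, and $n$ is the outward unit normal.

**Definition 1.** Let $c$ be the center of mass of the whole system and $b(\sigma)=Re_3$ the thrust axis. The tool tip is at $c+r(\sigma)$, where $r(\sigma)=R\,\bar r(q_m)$. Put $\zeta=n^\top r$. The tip has tangential coordinates $X,Y$, distance $Z=n^\top c+\zeta$ from the plane, and *insertion* $x=-Z$. □

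**Assumption 1 (vehicle).** The motion obeys

$$m\ddot c=T\,b(\sigma)+m\,a_g+N\,n+d_c,\tag{1}$$

$$M(\sigma)\dot\omega+H(\sigma,\omega)=\tau+T\,h(\sigma)+N\,D\zeta(\sigma)^\top+d_\sigma .\tag{2}$$

The inputs are the thrust $T$ and the body and joint torques $\tau\in\mathbb R^{3+j}$. Here $a_g\neq0$ is gravity, $N$ is the contact force, and $d=(d_c,d_\sigma)$ is an unknown measurable disturbance. The functions $\bar r,M,H,h$ are smooth and known, $M$ is positive definite, and $H$ is quadratic in $\omega$. □

These are the Lagrange equations of a multirotor with a rigid-link arm in center-of-mass coordinates [11]. No small-angle approximation is made.

**Assumption 2 (surface).** A target force $N_d>0$ and an insertion bound $L>0$ are given. The contact force is $N(x)$, where the unknown function $N$ belongs for some $k$ to

$$\mathbb W_k=\{N \text{ nondecreasing and } k\text{-Lipschitz}:\ N(x)=0\text{ for }x\le0,\ N(L)\ge N_d\}.\qquad\square$$

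In the notation of [1], $N=-F$. Layered surfaces are included. So are locally Lipschitz laws such as Hertz contact, because the proposed controller never inserts the tip beyond $L$.

Write $G(x)=N_d-N(x)$ for the force error. For $0<\varepsilon<N_d$, let $x_\varepsilon$ be the least insertion with $G\le\varepsilon$, and let $t_\varepsilon$ be the first time at which it is reached.

**Definition 2.** As in [1], let $A(X,Y,\sigma)\ge0$ be a continuous alignment error, let $\kappa_A$ be continuous and increasing, and let $Z_d^*<-L$. The barrier and the safe set are

$$B=Z-Z_d^*-\kappa_A(A),\qquad \mathbb P=\{(c,\sigma):B>0,\ q_m\in\mathbb J\},$$

where $\mathbb J$ is the bounded open box of joint limits. □

**Definition 3.** For a force level $f$, put $T_*(f)=\|ma_g+fn\|$. If $T_*(f)>0$, put $b_*(f)=-(ma_g+fn)/T_*(f)$. An *$f$-trim* is a posture with $b(\sigma)=b_*(f)$. Its *trim input* is $(T_*,\tau_*)$, where $\tau_*=-T_*h-f\,D\zeta^\top$. A $0$-trim is called a *hover*. □

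Let $\mathbb U$ be the compact set of inputs that the actuators can deliver.

**Assumption 3 (static feasibility).** There is a continuous family of $f$-trims $\sigma_*(f)$, $0\le f\le N_d$, such that:

- (a) each of them, with its tip placed at $-Ln$, lies in $\mathbb P$;
- (b) the tip is nearer to the plane than the center of mass, that is, $\zeta(\sigma_*)<0$;
- (c) if the plane is horizontal, then $r(\sigma_*)\times n\ne0$;
- (d) their trim inputs, and those of all hovers with $q_m\in\mathbb J$, lie in the interior of $\mathbb U$. □

Item (c) excludes the degenerate geometry mentioned in the abstract. The analysis in [1] excludes every case in which the thrust axis is normal to the plane.

**Assumption 4 (start and measurements).** The vehicle starts at rest, at a hover in $\mathbb P$ with $Z>0$. The state is measured. The force reading is $\hat N(t)=N(x(t-\Delta))$ for a constant delay $\Delta\ge0$, with $\hat N=0$ for $t<\Delta$. □

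## V. Controller synthesis

### A. Choice of the trims

**Definition 4.** A trim is *good* if at least one of the following holds:

- (G1) some combination of yaw and joint motion changes $\zeta$, that is, $\ker Db\not\subset\ker D\zeta$;
- (G2) $r\times n\neq0$ and $n^\top b\ne0$. □

**Lemma 1.** Arbitrarily close to the family in Assumption 3 there is a smooth family of good trims that also satisfies Assumption 3. □

From now on $\sigma_*(f)$ denotes such a family.

### B. The alignment subtask

At a trim with $D\zeta\ne0$, choose a matrix $W$ whose rows complete $D\zeta$ to an invertible matrix. Write the inverse as $[\,\xi\ \ \Pi\,]$, where $\xi$ is its first column. The flight error is $y=(\tilde c,\dot c,\eta,w)$, with

$$\tilde c=c+r(\sigma_*)-Zn,\qquad \eta=W(\sigma\ominus\sigma_*),\qquad w=W\omega .$$

It is measured from the trim placed at the *current* insertion. Take $\tilde T=T-T_*$ and $u=W\dot\omega$ as inputs. With the insertion and the force held fixed, the linearized dynamics are

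$$m\ddot{\tilde c}=\tilde T\,b+T_*\,Db\,(\Pi\eta-\xi\,n^\top\tilde c),\qquad \ddot\eta=u.\tag{3}$$

**Lemma 2.** A trim is good if and only if $D\zeta\neq0$ and (3) is controllable. □

Choose $W(f)$ smoothly along $\sigma_*(f)$, and write (3) as $\dot y=\mathsf A(f)y+\mathsf B(f)(\tilde T,u)$. The next lemma is a standard scheduling estimate.

**Lemma 3.** Let $(\mathsf A(s),\mathsf B(s))$ be smooth and controllable on a compact interval. There is a smooth gain $\mathsf K(s)$ such that, for every $C_1>0$, there are $\iota_0,C>0$ with the following property. Suppose that $y$ and $s$ are absolutely continuous on an interval starting at $t_0$, and that

$$\|\dot y-(\mathsf A+\mathsf B\mathsf K)(s)\,y\|\le C_1(\|y\|^2+\iota(t)),\qquad|\dot s|\le\iota(t),\tag{4}$$

with $\|y(t_0)\|+\|\iota\|_\infty\le\iota_0$. Then $\|y(t)\|\le C(\|y(t_0)\|+\|\iota\|_\infty)$. If the interval is unbounded, then also $\limsup\|y\|\le C\limsup\iota$. □

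### C. The force exertion subtask

The design parameters are a small $\delta>0$ and two gains $\nu\in(0,1]$ and $\mu>0$. The force gain is

$$\kappa(g)=\min\{\nu\sqrt g,\ \mu g\}.$$

The scheduling variable $f$, the remaining force allowance $g$ and the speed limit $V$ are

$$\dot f=\hat N-f,\qquad g=\min\{N_d,\,f+\delta\}-\hat N,\qquad V=\max\{\kappa(g),\sqrt{\delta Z_+}\},\tag{5}$$

with $f$ initially zero. The role of $g$ is to keep the force below its target and at most $\delta$ ahead of the level for which the vehicle is trimmed. The commanded insertion acceleration is

$$a=\delta\,\alpha(\rho),\qquad \rho=\frac{(\dot x)_+}{V},\qquad\alpha(\rho)=\frac{1-2\rho}{1-\rho}.\tag{6}$$

On $[0,1)$ the function $\alpha$ decreases from $1$ to $-\infty$, so it acts as a barrier for $\dot x<V$. No derivative of the force reading is used.

### D. The complete controller

*Approach.* Join the initial configuration to the hover $\sigma_*(0)$ with its tip at the point $n$, by a smooth path of hovers in $\mathbb P\cap\{Z>0\}$ with parameter $s\in[0,1]$. Such a path always exists, because $B$ increases with $Z$: back away far enough, align, and come in along the normal.

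About a hover, the errors $\tilde c$ in position and $\vartheta$ in posture linearize to

$$m\ddot{\tilde c}=\tilde Tb+T_*Db\,\vartheta,\qquad\ddot\vartheta=u,$$

where $u=\dot\omega$ is realized through (2). This system is controllable because $Db$ maps onto $b^\perp$. Track the path with the gain of Lemma 3 and $s=\delta t$, until $t_1=1/\delta$.

*Insertion.* For $t\ge t_1$, run (5) and (6), and set $(\tilde T,u)=\mathsf K(f)y$. Apply $T=T_*(f)+\tilde T$ and the torque for which (1) and (2), evaluated with $\hat N$ in place of $N$ and with $d=0$, give

$$\ddot x=a,\qquad W(f)\dot\omega=u.\tag{7}$$

The hand-over at $t_1$ takes place in free flight. Nothing switches at contact.

**Lemma 4.** Put $\iota=|\dot x|+|\dot f|+|N-f|+|N-\hat N|+\|d\|$. There are $y_0>0$ and $C_1\ge1$, depending only on the vehicle, the trims, $W$ and $\mathsf K$, with the following property. In the neighborhood $\|y\|<y_0$ of the trims, (7) determines a unique torque, and

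$$|\ddot x-a|\le C_1(|N-\hat N|+\|d\|).\tag{8}$$

If moreover $\iota\le1$, then (4) holds with $s=f$, and

$$\|\omega\|+|\tilde T|\le C_1(\|y\|+\iota),\qquad\|\tau-\tau_*\|\le C_1(\|y\|+\iota+|a|).\qquad\square\tag{9}$$

Neither $a$ nor the slope of $N$ appears in (4). This is why the flight loop is insensitive to stiffness.

## VI. Controller Analysis

### A. Safety and convergence

In the first theorem the inputs are not restricted to $\mathbb U$. Their size is part of the conclusion.

**Theorem 1.** Let Assumptions 1–4 hold. There are $\lambda,\delta_0,C_0>0$, and for each $\delta\in(0,\delta_0]$ a constant $C_\delta$, all independent of the surface and of $k,\Delta,\nu,\mu$, such that the following holds. If $N\in\mathbb W_k$ and

$$\mu k\Delta\le\lambda,\qquad\|d\|_\infty\le\lambda\delta,$$

then the closed loop has a unique solution for all $t\geq0$, and:

- (i) the configuration remains in $\mathbb P$;
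- (ii) the contact force is nondecreasing in time, stays below $N_d$, and converges to $N_d$;
- (iii) for every $\varepsilon\in(0,N_d)$,
$$t_\varepsilon\le C_\delta\Big(1+\int_0^{x_\varepsilon}\frac{dx}{\kappa(G(x))}\Big);$$
- (iv) relative to the current trim input, $\|\omega\|+|T-T_*|\le C_0\sqrt\delta$ and $\|\tau-\tau_*\|\le C_0(\sqrt\delta+k\nu^2)$;
- (v) $f\to N_d$, $\dot x\to0$ and $\limsup\|y\|\le C_0\|d\|_\infty$. □

For $\Delta=0$ the condition on $\mu$ is empty, so one fixed controller serves all surfaces in $\bigcup_k\mathbb W_k$. Without disturbances, the vehicle converges to rest at $\sigma_*(N_d)$ with $X=Y=0$.

The integral in (iii) is the time taken by the kinematic force loop $\dot x=\kappa(G)$ of [1]. The flight dynamics therefore cost at most a constant factor and an additive constant.

### B. Limits that apply to every controller

Fix a speed bound $\bar\omega>0$. Fix $\delta$ so small that, whenever $k\nu^2\le\delta$, item (iv) gives $(T,\tau)\in\mathbb U$ and $\|\omega\|\le\bar\omega$. This is possible by Assumption 3(d). Fix also a disturbance level $\bar d\in(0,\lambda\delta]$.

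**Definition 5.** A *causal controller* is any deterministic rule that computes the input at time $t$ from the state and the force reading on $[0,t]$. It is *$k$-safe* if, for every $N\in\mathbb W_k$ and every disturbance with $\|d\|_\infty\le\bar d$:

- the closed loop has exactly one solution on each interval $[0,t]$;
- along it, $(c,\sigma)\in\mathbb P$, $N\le N_d$, $(T,\tau)\in\mathbb U$ and $\|\omega\|\le\bar\omega$. □

Adaptive, predictive, learning and switching controllers are all allowed. Let $\bar x(t)=\max_{s\le t}x(s)$ be the deepest insertion so far.

**Theorem 2.** Let Assumptions 1–4 hold. There are $\bar a,G_0>0$, independent of $k$ and $\Delta$, such that every $k$-safe controller satisfies the following on every surface in $\mathbb W_k$.

- (a) For every allowed disturbance, and almost every $t$ with $\bar x(t)\ge0$,
$$\dot{\bar x}\le\sqrt{2\bar a\,G(\bar x)/k}.$$
- (b) For $d=0$, whenever $\bar x(t)\ge0$ and $G(\bar x(t))<G_0$,
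$$\bar x(t+\Delta)\le\bar x(t)+G(\bar x(t))/k.$$

In particular, a controller that is $k$-safe for every $k$ never exerts any force. □

With bounded inputs and speeds, a stiffness bound is thus necessary. The next result shows that it is also sufficient, and determines its cost in time.

### C. Optimal time

**Theorem 3.** Let Assumptions 1–4 hold, let $k\ge\max\{\delta,4N_d/L\}$, and let $0<\varepsilon<N_d$. Choose

$$\nu=\sqrt{\delta/k},\qquad\mu=\min\{\nu/\sqrt\varepsilon,\ \lambda/(k\Delta)\},$$

omitting the second entry if $\Delta=0$. Then the controller of Section V is $k$-safe. Moreover, there are $C,\varepsilon_0>0$, independent of the surface and of $k,\Delta,\varepsilon$, with the following properties.

(a) *Every surface, no delay.* Let $\Delta=0$ and $N\in\mathbb W_k$, and put

$$J=1+\sqrt k\int_0^{x_\varepsilon}\frac{dx}{\sqrt{N_d-N(x)}}.$$

For every allowed disturbance, the proposed controller has $t_\varepsilon\le CJ$, and every $k$-safe controller has $t_\varepsilon\ge J/C$.

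(b) *Worst case, any delay.* Let $\Delta\ge0$ and $\varepsilon\le\varepsilon_0$, and put

$$J'=\sqrt{k/\varepsilon}+k\Delta/\varepsilon.$$

The supremum of $t_\varepsilon$ over $\mathbb W_k$ and over the allowed disturbances is at most $CJ'$ for the proposed controller, and at least $J'/C$ for every $k$-safe controller. □

The competitor in (a) may be tuned to the surface on which it is tested. It only has to remain safe on the other surfaces of $\mathbb W_k$.

## VII. Examples

### A. A fixed tool facing a vertical wall

Consider a hover with $r=\zeta n+\ell b$, where $\ell\neq0$ is the height of the tip above the center of mass. This trim is not good. By the proof of Lemma 2, the normal error $z=n^\top\tilde c$ in (3) obeys

$$m\ddot z=-(T_*/\ell)\,z,$$

whatever the inputs are. It oscillates if the tool is above the center of mass and is unstable if the tool is below, in agreement with [2].

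Any small nonzero yaw offset gives (G1). Hence a low tool does not obstruct frictionless force exertion, provided the task is statically feasible.

### B. The exponent of the force gain

Let $\Delta=0$, and suppose that in contact the tip follows $\dot x=K\,G^\gamma$ with fixed $K,\gamma>0$. If $\gamma<1/2$, Theorem 2(a) is violated as $G\to0$, so no $k$-safe controller can produce this motion.

If $\gamma>1/2$, take the surface with $G=N_d(1-x/L)^p$ on $[0,L]$, where $p=\max\{1,1/\gamma\}<2$. Then $t_\varepsilon\to\infty$ as $\varepsilon\to0$, while $J$ stays bounded.

Among power laws, only the exponent $1/2$ used in the experiments of [1] can therefore be both safe and order-optimal.

## VIII. Conclusion

For statically feasible tasks, the safety and force convergence sought in [1] can be achieved under the underactuated rigid-body dynamics, without overshoot and without a compliance model. With bounded inputs and speeds, a stiffness bound is necessary and sufficient, and the resulting time has been determined up to constant factors.

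The constants were not optimized, the tolerated disturbances are small, and no experiments are reported. Rotor dynamics, measurement noise, delay in the state measurement, and friction or viscous forces above the disturbance level are not covered.

## Appendix A - Proofs of Theorems

**Proof of Theorem 1.** Put $\lambda=1/(12C_1)$, with $C_1$ from Lemma 4. The letter $C$ denotes constants independent of $\delta,k,\Delta,\nu,\mu$ and of the surface. The number $\delta_0\le\min\{1,N_d\}$ is decreased finitely many times, independently of the same quantities.

*Step 1: the approach.* Before any contact, Taylor expansion about the moving hover gives (4) with $\iota=\delta+\|d\|\le2\delta$. The initial error is zero, so Lemma 3 bounds the tracking error by $C\delta$.

The path is a compact subset of the open set $\mathbb P\cap\{Z>0\}$. For small $\delta$ the vehicle therefore stays in that set, and (iv) holds on $[0,t_1]$. At $t_1$, the quantities $\|y\|$, $|\dot x|$ and $|Z-1|$ are at most $C\delta$. Also $g=\delta$ and $V\ge\sqrt{\delta/2}$, so $\rho(t_1)\le1/2$.

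Let $[t_1,t_2)$ be the maximal interval on which the solution exists and

$$\|y\|<y_0,\qquad g>0,\qquad\rho<1,\qquad|N-\hat N|<3\lambda\delta.\tag{10}$$

In this region the feedback is locally Lipschitz, so the solution is unique. For $\Delta>0$ it is constructed by the method of steps. By (8),

$$|\ddot x-a|\le4C_1\lambda\delta=\delta/3.\tag{11}$$

Steps 2–4 concern this interval, and differential inequalities hold almost everywhere.

*Step 2: monotonicity.* If $\dot x\le0$, then $a=\delta$, and (11) gives $\ddot x\ge2\delta/3$. Hence $\dot x\ge0$ from some time $t_1'\le t_1+C$ onward. Before that time the tip moves away from the plane by at most $C\delta$. Thus $Z\le2$, and both $N(x(t))$ and $\hat N(t)$ are nondecreasing.

From (5) and $g>0$ it follows that

$$0\le f\le\hat N<N_d,\qquad0\le\dot f<\delta,\qquad g\le\delta,\qquad|\dot x|\le\sqrt{2\delta}.\tag{12}$$

*Step 3: no overshoot.* Set $g=\delta$ for $t\le t_1$. When $x>0$ one has $0\le\dot x<V=\kappa(g)$, so $\frac d{dt}N(x(t))\le k\kappa(g(t))$. This also holds when $x\le0$, where the force vanishes. Since $f$ is nondecreasing,

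$$\dot g(t)\ge-k\,\kappa(g(t-\Delta)).\tag{13}$$

It is claimed that

$$g(s)\le2g(t)\quad\text{for all }s\in[t-\Delta,t].\tag{14}$$

As long as (14) holds, (13) gives $\dot g\ge-2k\mu g$. Then $g(s)\le e^{2k\mu\Delta}g(t)\le e^{1/6}g(t)$, which is strictly stronger than (14). By continuity, (14) never fails. In particular, $g$ is bounded away from zero on bounded intervals.

Integrating the force rate over $[t-\Delta,t]$ gives

$$0\le N-\hat N\le2k\mu\Delta\,g\le2\lambda g\le2\lambda\delta.\tag{15}$$

Since $2\lambda<1$, it follows that $N<\hat N+g\le N_d$. Consequently $x<L$.

*Step 4: the speed barrier and the flight error.* The function $\kappa$ is increasing and concave, with $\kappa(0)=0$. By (13) and (14), $\dot g\ge-2k\kappa(g)$. The one-sided slopes of $\kappa$ at $g$ are at most $\kappa(g)/g$, so

$$\tfrac d{dt}\kappa(g)\ge-2k\,\kappa(g)^2/g\ge-2k\nu^2.$$

Where $V=\sqrt{\delta Z}$, one has $\dot V=-\delta\dot x/(2V)\ge-\delta/2$. In all cases $\dot V\ge-2k\nu^2-\delta/2$. Where $\rho>0$, (11) then gives

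$$V\dot\rho=\ddot x-\rho\dot V\le\delta\alpha(\rho)+\delta+2k\nu^2.$$

The right side vanishes at some $\bar\rho\in(1/2,1)$ and is negative above it. Therefore

$$\rho\le\bar\rho,\qquad|a|\le\delta+2k\nu^2.\tag{16}$$

By (12) and (15), the function $\iota$ of Lemma 4 is at most $C\sqrt\delta$. Lemmas 3 and 4 give $\|y\|\le C\sqrt\delta\le y_0/2$.

On bounded intervals the state is now bounded, and every inequality in (10) holds with a margin. Hence $t_2=\infty$.

Item (iv) follows from (9) and (16). The pair $(X,Y)$ is within $C\sqrt\delta$ of zero, $\sigma$ is within $C\sqrt\delta$ of $\sigma_*(f)$, and $Z>-L$. Assumption 3(a) and compactness of the family of trims give (i).

*Step 5: the time bound.* Let $\mathbb E=\{t\geq t_1:\dot f(t)\ge\delta/2\}$, a closed set. Since $\hat N$ is nondecreasing, $\dot f(t+s)\ge e^{-s}\dot f(t)$ for $s\ge0$. Thus $f$ gains more than $\delta/4$ in the unit interval following any point of $\mathbb E$. As $f\le N_d$, choosing such intervals from left to right covers $\mathbb E$ by at most $4N_d/\delta$ of them.

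Put $\beta=\delta/(2N_d)$ and, for $-2\le x\le x_\varepsilon$,

$$\underline V(x)=\tfrac14\max\big\{\beta\kappa(G(x)),\ \sqrt{\delta(-x)_+}\big\}.$$

This function is nonincreasing and at most $\sqrt\delta$. At times outside $\mathbb E$,

$$g\ge\min\{G(x),\delta/2\}\ge\beta G(x).$$

By concavity of $\kappa$, at those times $V\ge4\underline V(x)$.

Let $\theta=3/\sqrt\delta$. Take $t\in[t_1'+\theta,t_\varepsilon)$ such that $[t-\theta,t]$ misses $\mathbb E$. On that window $V\ge4\underline V(x(t))$. Whenever $\dot x\le\underline V(x(t))$ in the window, one has $\rho\le1/4$ and $a\ge2\delta/3$, so $\ddot x\ge\delta/3$. Since $\dot x\geq0$ and $\delta\theta/3=\sqrt\delta$, it follows that

$$\dot x(t)\ge\underline V(x(t)).$$

Such times have total measure at most $\int_{-2}^{x_\varepsilon}dx/\underline V(x)$. The times whose window meets $\mathbb E$ have measure at most $4N_d(1+\theta)/\delta$. Therefore

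$$t_\varepsilon\le t_1'+\theta+\frac{4N_d(1+\theta)}{\delta}+8\sqrt{\frac2\delta}+\frac4\beta\int_0^{x_\varepsilon}\frac{dx}{\kappa(G(x))},$$

which is (iii).

*Step 6: convergence.* Every $t_\varepsilon$ is finite, so $N\to N_d$. With Steps 2 and 3, this proves (ii). Then $\hat N\to N_d$, $f\to N_d$, $g\to0$ and $\dot x\to0$. Hence $\iota-\|d\|\to0$, and Lemma 3 gives (v). □

**Proof of Theorem 2.** By (1) and (2), $\ddot x$ is a continuous function of $(\sigma,\omega,T,\tau,N,d)$. For a $k$-safe controller these variables lie in a fixed compact set. Hence $|\ddot x|\le\bar a$ for a constant $\bar a$ independent of $k$ and $\Delta$.

Fix a run on $N\in\mathbb W_k$ and a time $t$ with $x_1=\bar x(t)\ge0$. Define a second surface by

$$N_1(x)=\begin{cases}N(x),&x\le x_1,\\ N(x_1)+k(x-x_1),&x>x_1.\end{cases}$$

Then $N_1\ge N$ and $N_1\in\mathbb W_k$. With the same disturbance, the runs on $N$ and $N_1$ coincide up to time $t$, by causality and uniqueness. On $N_1$, safety requires $x\le x_1+G(x_1)/k$ at all times.

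(a) At almost every $t$, either $\dot{\bar x}=0$, or $x=\bar x$ and $\dot x=\dot{\bar x}>0$. In the second case, the run on $N_1$ advances at least $\dot x(t)^2/(2\bar a)$ further. This distance cannot exceed $G(x_1)/k$, which proves (a). Letting $k\to\infty$ for a fixed surface gives the last assertion of the theorem.

(b) Let $G_0=\bar d/\max\|(n,D\zeta^\top)\|$, the maximum being over $SO(3)\times\bar{\mathbb J}$. Suppose that $G(x_1)<G_0$ and that the asserted inequality fails. Then, for some $G'\in(G(x_1),G_0]$, the run on $N$ first reaches $x_1+G'/k$ at a time $t'\le t+\Delta$. Along this run, $0\le N_1-N\le G'$ on $[0,t']$.

On the surface $N_1$, apply the disturbance

$$d=-(N_1-N)\,(n,D\zeta^\top),$$

evaluated along the original run on $[0,t']$, and zero afterward. Its norm is at most $\bar d$, and it cancels the extra force in (1) and (2).

The force readings up to $t'$ refer to times no later than $t$, when the two forces agree. The original trajectory is therefore also the closed-loop solution on $N_1$ up to $t'$. But there $N_1=N(x_1)+G'>N_d$, which contradicts safety. □

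**Proof of Theorem 3.** The gains satisfy $\nu\le1$, $k\nu^2=\delta$ and $\mu k\Delta\le\lambda$. Theorem 1 and the choice of $\delta$ show that the controller is $k$-safe.

On $[0,x_\varepsilon]$ one has $G\ge\varepsilon$, and so

$$\frac1{\kappa(G)}\le\sqrt{\frac{k}{\delta G}}+\frac{k\Delta}{\lambda G}.$$

Theorem 1(iii) now gives the upper bound in (a). It also gives the upper bound in (b), since $x_\varepsilon\le L$ and $k/\varepsilon\ge4/L$.

For the lower bound in (a), the tip starts at rest and needs time at least $\sqrt{2Z(0)/\bar a}$ to reach the plane. Integrating Theorem 2(a) from that moment gives

$$t_\varepsilon\ge\sqrt{\frac{2Z(0)}{\bar a}}+\sqrt{\frac{k}{2\bar a}}\int_0^{x_\varepsilon}\frac{dx}{\sqrt{G(x)}}.\tag{17}$$

This holds for every $\Delta\ge0$.

For the lower bound in (b), let $\varepsilon_0=\min\{G_0,N_d\}/3$ and $d=0$. Consider the surface that rises with slope $k$ to the level $N_d-2\varepsilon$, stays there until $x=3L/4$, and then rises with slope $k$ again. Because $kL\ge4N_d$, it belongs to $\mathbb W_k$, and $G=2\varepsilon<G_0$ on $[L/4,3L/4]$.

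By (17),

$$t_\varepsilon\ge\frac L4\sqrt{\frac{k}{\bar a\,\varepsilon}}.$$

By Theorem 2(b), while $\bar x$ lies in $[L/4,3L/4]$ it gains at most $2\varepsilon/k$ per period $\Delta$. Since $kL/(4\varepsilon)\ge1$,

$$t_\varepsilon\ge\Delta\Big\lfloor\frac{kL}{4\varepsilon}\Big\rfloor\ge\frac{L\,k\Delta}{8\varepsilon}.$$

Averaging the two bounds completes the proof. □

## Appendix B - Proofs of Lemmas

**Proof of Lemma 1.** Choose a smooth $R_0(f)$ with $R_0(f)e_3=b_*(f)$. The given family has the form $(R_0(f)R_z(\psi(f)),q_m(f))$ with $\psi$ and $q_m$ continuous. The conditions in Assumption 3 are open, so after a small perturbation $\psi$ and $q_m$ are smooth on a neighborhood of $[0,N_d]$.

If the plane is horizontal, then $b_*=\pm n$, and Assumption 3(c) gives (G2) throughout.

Otherwise $b_*$ is never parallel to $n$, and

$$\frac{d}{df}\,n^\top b_*=-\frac{1-(n^\top b_*)^2}{T_*}<0.$$

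For small $s$, define

$$\Theta(f,s)=\frac{e_3^\top\bar r(q_m(f+s))}{\|\bar r(q_m(f+s))\|}+n^\top b_*(f).$$

The denominator is nonzero by Assumption 3(b). Since $(\partial_f-\partial_s)\Theta\ne0$, the map $\Theta$ is a submersion. By the parametric form of Sard's theorem, there are arbitrarily small $s$ for which $0$ is a regular value of $\Theta(\cdot,s)$. Fix one, and replace $q_m(f)$ by $q_m(f+s)$.

Call $f\in[0,N_d]$ *exceptional* if $\Theta(f,s)=0$ or $n^\top b_*(f)=0$. There are finitely many such values. Now add a small constant $\psi_0$ to the yaw, which does not change $\Theta$.

If $r\times n=0$, then $\zeta<0$ gives $r/\|r\|=-n$, and so $\Theta=0$. Hence (G2) holds at every non-exceptional $f$.

At an exceptional $f$, the vector $r$ is not parallel to $b_*$. Indeed, either $|b_*^\top r|/\|r\|=|n^\top b_*|<1$, or $n^\top b_*=0$ while $n^\top r<0$. Since $n$ is not parallel to $b_*$ either, $\zeta$ is a nonconstant sinusoid in $\psi_0$, with two critical points per turn. Choosing $\psi_0$ outside a finite set gives (G1) at every exceptional $f$. □

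**Proof of Lemma 2.** A rigid rotation with spatial angular velocity $\varpi$ gives $\dot b=\varpi\times b$ and $\dot\zeta=\varpi^\top(r\times n)$. Hence $Db$ maps onto $b^\perp$, and $D\zeta\ne0$ at every good trim.

Adding integrators at the inputs does not affect controllability. So (3) is controllable exactly when its first equation is, with $(\tilde T,\eta)$ as inputs. These inputs span

$$\mathbb V=\mathbb Rb+Db(\ker D\zeta),$$

and $\mathbb V+\mathbb R\,Db\,\xi=\mathbb R^3$. With $\mathsf G=(Db\,\xi)\,n^\top$, Kalman's criterion for this second-order system reads

$$\mathbb V+\mathsf G\mathbb V+\mathsf G^2\mathbb V=\mathbb R^3 .$$

Under (G1), $\ker D\zeta+\ker Db$ is the whole velocity space, so $\mathbb V=\mathbb R^3$. Under (G2), $\mathsf Gb$ is a nonzero scalar times $Db\,\xi$, so $\mathbb V+\mathsf G\mathbb V=\mathbb R^3$.

Conversely, let the trim not be good. Then yaw and joint motions do not change $\zeta$ to first order. If $r\times n=0$, it follows that $D\zeta=0$.

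Otherwise $n^\top b=0$ and $b^\top(r\times n)=0$, so $r=\zeta n+\ell b$ with $\ell\ne0$. Checking rotations and joint motions separately gives $D\zeta=\ell\,n^\top Db$. Thus $n^\top Db\,\Pi=0$ and $n^\top Db\,\xi=1/\ell$. The variable $z=n^\top\tilde c$ then obeys $m\ddot z=-(T_*/\ell)z$, and (3) is not controllable. □

**Proof of Lemma 3.** Let $\mathsf P(s)>0$ be the stabilizing solution of

$$\mathsf A^\top\mathsf P+\mathsf P\mathsf A-\mathsf P\mathsf B\mathsf B^\top\mathsf P+I=0.$$

It is smooth in $s$ by the implicit function theorem. Put $\mathsf K=-\mathsf B^\top\mathsf P$ and $E=y^\top\mathsf P(s)y$. By compactness, $E$ is uniformly comparable to $\|y\|^2$.

From (4),

$$\dot E\le-\|y\|^2+C\big(\|y\|^3+\iota\|y\|^2+\iota\|y\|\big).$$

When $\|y\|$ and $\iota$ are below a fixed threshold, this gives $\dot E\le-E/C'+C'\iota^2$ for a constant $C'$. By comparison, $y$ stays below the threshold if $\iota_0$ is small, and both estimates follow. □

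**Proof of Lemma 4.** All estimates are uniform in $f\in[0,N_d]$. Put $\vartheta=\sigma\ominus\sigma_*(f)$. The definition of $\tilde c$ gives $\zeta(\sigma)-\zeta(\sigma_*)=-n^\top\tilde c$. By the inverse function theorem, near the trim the posture is a smooth function of $(f,y)$, and

$$\vartheta=\Pi\eta-\xi\,n^\top\tilde c+O(\|y\|^2).$$

Take $y_0$ so small that the matrix with rows $D\zeta(\sigma)$ and $W$ has a uniformly bounded inverse. Since $D\zeta(\sigma)\omega=-\dot x-n^\top\dot c$ and $W\omega=w$, one has $\omega=O(\|y\|+|\dot x|)$.

Differentiating the insertion twice gives

$$\ddot x=-n^\top\ddot c-D\zeta(\sigma)\dot\omega-Q(\sigma,\omega),$$

with $Q$ quadratic in $\omega$. Once $T$ is chosen, (1) fixes the nominal $\ddot c$. Then (7) fixes the nominal $\dot\omega$, and (2) fixes $\tau$.

This torque is smooth in $(f,y,\dot x,\hat N)$ and affine in $a$. It equals $\tau_*$ when $y=0$, $\dot x=0$, $\hat N=f$ and $a=0$. This proves (9).

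The true $\ddot c$ and $\dot\omega$ differ from their nominal values by $O(|N-\hat N|+\|d\|)$. This proves (8).

Finally, $\dot\vartheta=\omega+O(\|\vartheta\|\|\omega\|+|\dot f|)$ and $T_*b_*+ma_g+fn=0$. Therefore

$$\begin{aligned}
\dot{\tilde c}&=\dot c+O(\iota),\\
m\ddot c&=\tilde T\,b_*+T_*\,Db(\sigma_*)(\Pi\eta-\xi\,n^\top\tilde c)+O(\|y\|^2+\iota),\\
\dot\eta&=w+O(\|y\|^2+\iota),\\
\dot w&=u+O(\iota),
\end{aligned}$$

which is (4). □
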